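\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\disc}{disc}
\allowdisplaybreaks

\begin{document}
\title{The lightest upper tail of modularity in a network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Color the vertices of a network with $m$ edges and maximum degree
$\Delta=o(\sqrt m)$ independently, from a fixed distribution on finitely many
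colors. How small can the probability of modularity at least $q$ be? For
$m^{-1/2}\ll q\ll\Delta^{-1/2}$, with $q$ below an explicit multiple of
$m/\Delta^3$, we show that on the logarithmic scale it is at least the lower
tail of a weighted sum of chi-square variables with $(2m/\Delta^2)^3$ degrees
of freedom. When $m^{2/5}\ll\Delta\ll m^{1/2}$ and $q$ is a fixed multiple of
$m/\Delta^3$, networks built from generalized quadrangles attain the bound. As
a consequence, every $d$-regular graph on $n$ vertices with
$n^{2/3}\ll d\ll n$ has a bisection cutting at most $dn/4-(1/4-o(1))n^2/d$
edges. The constant $1/4$ is attained by graphs with $d\sim n^{3/4}$.
\end{abstract}

\keywords{Modularity; Moderate deviations; Extremal network; Minimum bisection.}
\subjclass[2020]{05C82, 60F10, 05C50}
\maketitle

\section{Introduction}

A partition of a network into communities is usually scored by its modularity,
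and the score is called significant if a random partition is unlikely to reach
it. How unlikely this is depends on the network. This paper asks how unlikely it
can be, given only the number of edges and the maximum degree.

The model is the following. Let $G$ be a simple graph with $n$ vertices, $m$
edges, adjacency matrix $A$, degrees $k_1,\ldots,k_n$ and maximum degree
$\Delta$. The modularity (Newman \cite{Newman}) of a coloring
$(c_1,\ldots,c_n)\in\{1,\ldots,K\}^n$ is
$$
Q_n=\frac1{2m}\sum_{i,j}B_{ij}\delta_{c_i,c_j},\qquad
B_{ij}=A_{ij}-\frac{k_ik_j}{2m}.
$$
Under \emph{free labeling} the $c_i$ are independent with $\pp(c_i=c)=p_c$. We
fix $K\ge2$ and $p_1,\ldots,p_K>0$, and write $p_{(l)}=\sum_cp_c^l$ and
$v=p_{(2)}+p_{(2)}^2-2p_{(3)}$. Li and Qi \cite{LQ} introduced this null
hypothesis, computed the mean and variance
\begin{equation}\label{moments}
\mu_n=-\frac{1-p_{(2)}}{4m^2}\sum_ik_i^2,\qquad
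\sigma_n^2=\frac v{2m^2}\sum_{i\ne j}B_{ij}^2
+\frac{p_{(3)}-p_{(2)}^2}{m^2}\sum_iB_{ii}^2,
\end{equation}
and proved a central limit theorem under conditions on the degrees.

Put $\varepsilon=\Delta/\sqrt{2m}$. Miao and Yin \cite{MY} compare both tails of
$(Q_n-\mu_n)/\sigma_n$ with the normal tail at levels $x=o(\varepsilon^{-1/2})$.
For quadratic forms in bounded independent variables, Cram\'er-type theorems are
due to Saulis and Statulevi\v{c}ius \cite{SS} and to Fang and Koike
\cite[Theorem 3.4]{FK}. The latter obtain a vanishing relative error in the
optimal range, which is governed by the operator norm. These estimates bound the
tail from both sides, and no two-sided Gaussian estimate can hold for all
networks beyond the order $\varepsilon^{-1}$ (Remark \ref{rem-clique}).

At the far end of the tail lies the question of whether a partition of given
modularity exists at all. Alon \cite{Alon} showed that a $d$-regular graph with
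$d=O(n^{1/9})$ has a bisection cutting $dn/4-\Omega(n\sqrt d)$ edges. Agdur,
Kam\v{c}ev and Skerman \cite{AKS} proved related bounds for the modularity of
irregular sparse graphs. R\"aty, Sudakov and Tomon \cite{RST} extended Alon's
bound to $d\le n^{2/3}$. For $n^{2/3}\le d\le n/2$ they obtained a saving of
$\Omega(n^2/d)$, and they showed that this order is optimal up to $d=n^{3/4}$.
Their theorem does not identify the constant or estimate how many such
partitions there are.

We prove a lower bound for $\ln\pp(Q_n\ge q)$ that connects the two subjects. It
holds for every network with $\varepsilon\to0$, in the range of $q$ given in
Theorem \ref{thm1}. It shows that on the logarithmic scale the upper tail is
never lighter than Gaussian for
$1\ll x\ll\min\{\varepsilon^{-3},\sqrt{m/\Delta}\}$. When
$m^{2/5}\ll\Delta\ll m^{1/2}$, it gives the exact rate function of the lightest
tail at $x\asymp\varepsilon^{-3}$. The point where this rate function becomes
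infinite yields the best constant in the bound $\Omega(n^2/d)$ that is valid
throughout $n^{2/3}\ll d\ll n$. All our tail estimates concern logarithms of
probabilities, not their ratios.

The graph enters through the fact that its number of triangles is nonnegative.
This use of $\tr A^3$ is familiar from lower bounds for the second eigenvalue;
see \cite{RST} and the related work of Balla \cite{Balla} and Ihringer
\cite{Ihringer}. Taking induced subgraphs of a strongly regular graph as
examples is also an idea of \cite{RST}. The main work here is to turn the
spectral information into a probability for discrete colors without losing a
constant or a logarithmic factor in the exponent.

Section 2 states the results, Section 3 contains the lemmas, and Section 4
completes the proofs. Limits are taken along a sequence of networks whose index
is suppressed, and $a\ll b$ means $a=o(b)$. The letter $M$ stands for constants
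that may change from line to line and may depend on $p$ and on other fixed
parameters.

\section{Main results}

Let $\nu_1,\ldots,\nu_{K-1}$ be the positive eigenvalues of
$\diag(p)-pp^{\top}$. Then $\sum_a\nu_a^2=v$ and
$\sum_a\nu_a=y_*:=1-p_{(2)}$. Define
\begin{equation}\label{rs}
s=\frac{\Delta^3}{2m},\qquad r=\frac{2m}{s^2}=\varepsilon^{-6},
\end{equation}
and, for $y\ge0$,
\begin{equation}\label{J}
J(y)=\frac12\sup_{t\ge0}\Big\{ty-\sum_a\big(t\nu_a-\ln(1+t\nu_a)\big)\Big\}.
\end{equation}
This is the Cram\'er rate function of $\sum_a\nu_a(1-Z_a^2)$ for independent
standard normal $Z_a$. It is finite exactly on $[0,y_*)$. It satisfies
$J(y)>y^2/(4v)$ for $y>0$, and $J(y)\sim y^2/(4v)$ as $y\to0$. If $K=2$, or if
the colors are equally likely, then
$$
J(y)=\frac{K-1}2\Big(-\frac y{y_*}-\ln\Big(1-\frac y{y_*}\Big)\Big),
\qquad 0\le y<y_*.
$$

\begin{thm}\label{thm1}
Suppose that the networks and the levels $q>0$ satisfy
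\begin{equation}\label{cond}
\Delta^2/m\to0,\qquad mq^2\to\infty,\qquad \Delta q^2\to0,
\end{equation}
and that $\limsup sq<y_*$. Then
$$
\ln\pp(Q_n\ge q)\ge-(1+o(1))\,rJ(sq).
$$
\end{thm}

\begin{cor}\label{cor1}
If $\varepsilon\to0$ and
$1\ll x\ll\min\{\varepsilon^{-3},\sqrt{m/\Delta}\}$, then
\begin{equation}\label{gauss}
\ln\pp\Big(\frac{Q_n-\mu_n}{\sigma_n}>x\Big)\ge-(1+o(1))\frac{x^2}2.
\end{equation}
For networks with at least $\Delta^3/6$ triangles, the condition
$x\ll\varepsilon^{-3}$ can be dropped.
\end{cor}

For $q=y/s$ with $y>0$ fixed, condition (\ref{cond}) is equivalent to
\begin{equation}\label{window}
m^{2/5}\ll\Delta\ll m^{1/2}.
\end{equation}
For $d$-regular graphs this reads $n^{2/3}\ll d\ll n$. Theorem \ref{thm1} is
exact throughout this window.

\begin{thm}\label{thm2}
Let $m_0$ and $\Delta_0$ be sequences of positive numbers with
$m_0^{2/5}\ll\Delta_0\ll m_0^{1/2}$. There are networks with $m\sim m_0$, all of
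whose degrees are $(1+o(1))\Delta_0$, such that for every fixed $K$, $p$ and
$y>0$,
\begin{equation}\label{exact}
\frac1r\ln\pp(Q_n\ge y/s)\longrightarrow-J(y).
\end{equation}
\end{thm}

Equality at a single level restricts the network severely. Below,
$\|\cdot\|_F$ is the Frobenius norm. Note that $\|B\|_F^2\sim2m$.

\begin{thm}\label{thm3}
Assume (\ref{window}), and suppose that (\ref{exact}) holds for one $p$ and one
$y\in(0,y_*)$. Then $\sum_ik_i^2\sim2m\Delta$, the number of triangles is
$o(\Delta^3)$, and $\|B+s\Pi\|_F^2=o(m)$ for some orthogonal projection $\Pi$ of
rank $(1+o(1))r$.
\end{thm}

\begin{rem}
Both restrictions on $x$ in Corollary \ref{cor1} have the right order. The level
$x=c\varepsilon^{-3}$ corresponds to $sq\to c\sqrt{2v}$, and
$J(c\sqrt{2v})>c^2/2$. So for every $c>0$ the networks of Theorem \ref{thm2}
violate (\ref{gauss}) at this level. Also, a regular graph with second
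eigenvalue at most $3\sqrt\Delta$ has $Q_n\le3/\sqrt\Delta$ for every coloring,
so its tail vanishes at $x=M\sqrt{m/\Delta}$.
\end{rem}

\begin{rem}\label{rem-clique}
Corollary \ref{cor1} has no analogue for the lower tail and no matching upper
bound. Consider a disjoint union of many cliques $K_{\Delta+1}$. Here
$B\succeq-I$, so $Q_n\ge-1/\Delta$ and the lower tail vanishes at
$x=M\varepsilon^{-1}$. By Lemma \ref{lem-shift} below, the upper tail is
$e^{-o(x^2)}$ for $\varepsilon^{-1}\ll x\ll\sqrt{m/\Delta}$.
\end{rem}

Let $q_K^*(G)$ be the largest modularity of a partition into at most $K$ parts,
and let $q^*(G)=\max_Kq_K^*(G)$.

\begin{cor}\label{cor2}
Under (\ref{window}), for every fixed $K\ge2$,
$$
q_K^*(G)\ge\Big(1-\frac1K-o(1)\Big)\frac{2m}{\Delta^3},\qquad
q^*(G)\ge(1-o(1))\frac{2m}{\Delta^3}.
$$
If $\Delta_0\le(2m_0)^{3/7}$, the networks constructed for Theorem \ref{thm2}
attain both bounds asymptotically.
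\end{cor}

For a set $U$ of vertices spanning $e(U)$ edges in a $d$-regular graph, put
$\disc(U)=e(U)-\frac d{n-1}\binom{|U|}2$. The positive discrepancy studied in
\cite{RST} is $\disc^+(G)=\max_U\disc(U)$.

\begin{cor}\label{cor3}
If $G$ is $d$-regular with $n^{2/3}\ll d\ll n$, then
$\disc^+(G)\ge(\frac18-o(1))n^2/d$, and $G$ has a bisection cutting at most
$$
\frac{dn}4-\Big(\frac14-o(1)\Big)\frac{n^2}d
$$
edges. Both constants are attained by a sequence of regular graphs with
$d\sim n^{3/4}$.
\end{cor}

\section{Some auxiliary lemmas}

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite
order, and $B=B_+-B_-$, $|B|=B_++B_-$ for the spectral decomposition by sign.
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $B$, with orthonormal
eigenvectors $f_1,\ldots,f_n$. The standard concentration and variance
inequalities used below can be found in \cite{BLM}.

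\begin{lem}\label{lem-B}
Let $N_3$ be the number of triangles and let $\bar k=\sum_ik_i^2/(2m)\le\Delta$.
If $\Delta^2\le2m$, then
$$
\|B\|\le2\Delta,\qquad \sum_i|B_{ii}|\le\Delta,\qquad
(B^2)_{ii}\le2\Delta,\qquad |\tr B^2-2m|\le2\Delta^2,
$$
and
\begin{equation}\label{cube}
\tr B^3\ge6N_3+(\Delta-\bar k)^3-\Delta^3\ge-2ms.
\end{equation}
\end{lem}

\begin{proof}
Write $B=A-ww^\top$ with $w_i=k_i/\sqrt{2m}$. Then $|w|^2=\bar k$, which gives
the first two bounds. The third follows from
$(B^2)_{ii}\le k_i+w_i^2\bar k$. Since $0\le(Aw)_i\le\Delta w_i$, we have
$$
|Aw|^2\le\Delta\,w^\top Aw,\qquad 0\le w^\top Aw\le\Delta\bar k.
$$
The fourth bound now follows from $\tr B^2=2m-2w^\top Aw+\bar k^2$. Finally,
$$
\tr B^3=6N_3-3|Aw|^2+3\bar k\,w^\top Aw-\bar k^3
\ge6N_3-3(\Delta-\bar k)\Delta\bar k-\bar k^3,
$$
which is (\ref{cube}).
\end{proof}

Next we write $Q_n$ as a quadratic form. Let $o_a$ be orthonormal eigenvectors
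of $\diag(p)-pp^\top$ for the eigenvalues $\nu_a$, and let $e_c$ denote
coordinate vectors. Define $\phi(c)\in\rr^{K-1}$ by
$\phi_a(c)=\nu_a^{-1/2}\langle e_c-p,o_a\rangle$. Under $p$, this vector is
bounded and centered, with identity covariance. Since $B\one=0$, we may replace
$\delta_{c_i,c_j}$ by $\langle e_{c_i}-p,e_{c_j}-p\rangle$ in the definition of
$Q_n$. Hence
\begin{equation}\label{quad}
2mQ_n=X^\top\BB X,\qquad X=(\phi(c_i))_{i\le n},\qquad
\BB=B\otimes\diag(\nu).
\end{equation}
Vectors and matrices of this size are divided into blocks, one for each vertex.

Fix $\rho>0$ such that $|z\cdot\phi(c)|\le1/2$ for all $c$ whenever
$\|z\|_\infty\le2\rho$. For such $z$, the law $p^z(c)=p_c(1+z\cdot\phi(c))$ gives
$\phi$ the mean $z$. Its total variation distance from $p$ is at most $|z|$, and
its relative entropy satisfies
\begin{equation}\label{onesite}
\KL(p^z\|p)\le\min\big\{|z|^2,\ \tfrac12|z|^2+M|z|^3\big\}.
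\end{equation}
To stay in this range of $z$ we use $\chi(u)=\rho\tanh(u/\rho)$, applied to
vectors coordinate by coordinate. Its first two derivatives are bounded, and
$$
|\chi(u)|\le\min\{\rho,|u|\},\qquad |\chi(u)-u|\le Mu^2,\qquad
|\chi'(u)-1|\le M|u|.
$$

Two further facts will be used twice. First, for any law $\pp'$ of the coloring
and any event $E$, the data processing inequality gives
\begin{equation}\label{entropy}
\pp'(E)\ln\frac1{\pp(E)}\le\KL(\pp'\|\pp)+\ln2.
\end{equation}
Second, if $\Delta^2\le2m$ and the blocks $S_j$ of a random vector $S$ are
uniformly bounded martingale differences, then
\begin{equation}\label{mart}
\ee|\BB S|^2\le Mm\max_j\ee|S_j|^2,\qquad \ee|S^\top\BB S|\le M\sqrt m.
\end{equation}
The first bound follows from orthogonality. In $S^\top\BB S$, the diagonal
blocks contribute at most $M\Delta$. The rest is a sum of martingale differences
with second moment at most $M\sum_j\ee|\sum_{i<j}B_{ij}S_i|^2\le Mm$.

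The next lemma shows that the colors can imitate a bounded change of covariance
at the entropy cost that Gaussian variables would pay.

\begin{lem}\label{lem-cov}
Assume (\ref{cond}). Let $\Psi$ be symmetric matrices of the same size as $\BB$
such that, for a constant $L$,
$$
L^{-1}I\preceq I+\Psi\preceq LI,\qquad \Psi^2\preceq Lq^2(B^2\otimes I).
$$
Then, for every fixed $\xi>0$,
$$
\ln\pp\big(2mQ_n\ge\tr(\BB\Psi)-\xi mq\big)
\ge-\frac12\tr\big(\Psi-\ln(I+\Psi)\big)-o(mq^2).
$$
\end{lem}

\begin{proof}
Put $\eta=q\sqrt\Delta$. By (\ref{cond}), $\eta\to0$ and
$\Delta\ll\sqrt m\ll mq$. By Lemma \ref{lem-B}, $\|\Psi\|_F^2\le Mmq^2$, and each
block row $\Psi_j$ has $\|\Psi_j\|_F\le M\eta$.

\emph{Step 1: a triangular factorization.} Write
$$
C:=I+\Psi=(I+T)D(I+T)^\top,
$$
where $T$ is strictly block lower triangular and $D$ is block diagonal. The
blocks $D_j$ are Schur complements, so
$$
(TDT^\top)_{jj}=C_{jj}-D_j=\Psi_{j,<j}\,C_{<j,<j}^{-1}\,\Psi_{j,<j}^\top .
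$$
This matrix is positive semidefinite with trace at most $L\|\Psi_j\|_F^2$. Let
$\tau_j$ be the Frobenius norm of the $j$th block row of $T$. Using also
$\|(I+T)D^{1/2}\|^2\le L$, we obtain
\begin{equation}\label{T}
\|D-I\|\le M\eta,\quad \tau_j\le M\eta,\quad
\|T\|_F^2=\sum_j\tau_j^2\le Mmq^2,\quad \|T\|\le M.
\end{equation}
Since $\det C=\det D$,
\begin{equation}\label{cost}
\tr(\Psi-\ln C)=\tr(TDT^\top)+\tr(D-I-\ln D)\ge(1-M\eta)\|T\|_F^2.
\end{equation}
Moreover,
$$
\tr(\BB\Psi)=\tr(\BB(D-I))+2\tr(\BB TD)+\tr(\BB TDT^\top).
$$
The first term is $O(\Delta)$. Replacing $D$ by $I$ in the other two changes
them by at most $M\eta\|\BB\|_F\|T\|_F$. Thus
\begin{equation}\label{gain}
\tr(\BB\Psi)=\tr F+o(mq),\qquad F:=2\BB T+T^\top\BB T,\qquad \|F\|_F^2\le Mm.
\end{equation}

\emph{Step 2: a new law for the colors.} For a free labeling $c^0$, put
$$
Y=(\phi(c_j^0))_j,\qquad U=TY,\qquad V=\chi(U)-\ee\chi(U),\qquad R=V-U.
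$$
The block $V_j$ is a fixed function of $c_1^0,\ldots,c_{j-1}^0$, and
$\|V\|_\infty\le2\rho$. We generate $c^0$ together with a second coloring $c'$,
one vertex at a time. Given $\FF_{j-1}=\sigma(c_i^0,c_i':i<j)$, draw
$(c_j^0,c_j')$ from a maximal coupling of $p$ and $p^{V_j}$. Then $c^0$ is indeed
a free labeling. Let $\pp'$ be the law of $c'$.

The blocks of $Y$ are independent, centered and bounded. Hence
$\ee|U_j|^2=\tau_j^2$ and $\ee|U_j|^4\le M\tau_j^4$, and therefore
\begin{equation}\label{V}
\ee|V_j|^2\le\tau_j^2,\qquad \ee|V_j|^3\le M\tau_j^3,\qquad
\ee|R|^2\le M\sum_j\tau_j^4\le M\eta^2mq^2.
\end{equation}
The chain rule, convexity of relative entropy and (\ref{onesite}) give
\begin{equation}\label{KL}
\KL(\pp'\|\pp)\le\sum_j\ee\KL(p^{V_j}\|p)\le\Big(\frac12+M\eta\Big)\|T\|_F^2.
\end{equation}

\emph{Step 3: the truncation error.} We claim that $\|\ee RR^\top\|\le M$. Let
$h$ be a unit vector. Let $\omega_{li}$ be the sum of the squared entries of $T$
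in row $l$ and block column $i$. By Taylor's formula, resampling $Y_i$ changes
$h\cdot\chi(TY)$ by at most
$$
M\big|\big(T^\top\diag(\chi'(U))h\big)_i\big|+M\sum_l|h_l|\omega_{li}.
$$
The matrix $(\omega_{li})$ has row and column sums at most $K\|T\|^2$, so its
operator norm is bounded. The squares of the displayed quantities therefore sum
over $i$ to at most $M$, and the Efron--Stein inequality gives
$\Var(h\cdot V)\le M$. As $\Var(h\cdot U)\le\|T\|^2$ and $R$ is centered, the
claim follows. Consequently
\begin{equation}\label{R}
\ee R^\top|\BB|R\le\|\BB\|_F\big(\|\ee RR^\top\|\,\ee|R|^2\big)^{1/2}
\le M\eta mq .
\end{equation}
In the same way, $\ee U^\top|\BB|U\le Mmq$.

\emph{Step 4: the modularity of $c'$.} Put $X'=(\phi(c_j'))_j$ and $S=X'-V$. Both
$S_j$ and $S_j-Y_j$ are bounded martingale differences. The probability that
$c_j'\ne c_j^0$ is at most $\ee|V_j|\le M\eta$, so $\ee|S_j-Y_j|^2\le M\eta$.
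Expanding,
\begin{align*}
X'^\top\BB X'=Y^\top FY&+S^\top\BB S+2(S-Y)^\top\BB U\\
&+2S^\top\BB R+(2U+R)^\top\BB R.
\end{align*}
By (\ref{mart}), (\ref{V}), (\ref{R}) and the Cauchy--Schwarz inequality, the
last four terms have $L^1$ norms at most $M\sqrt m$, $M\sqrt\eta\,mq$,
$M\eta mq$ and $M\sqrt\eta\,mq$ respectively. All of these are $o(mq)$. The term
$Y^\top FY$ has mean $\tr F$ and variance at most $M\|F\|_F^2\le Mm$. By
(\ref{quad}) and (\ref{gain}), the event in the lemma has $\pp'$-probability
$1-o(1)$. Now apply (\ref{entropy}), (\ref{KL}) and (\ref{cost}).
\end{proof}

A bounded change of covariance cannot fully exploit eigenvalues much larger than
$1/q$. If these contribute substantially to $\tr B^3$, we shift the mean
instead. The covariance of $Z$ below is in the spirit of the spectral test
matrices in \cite{RST}. The bound on $\tr B^3$ allows us to truncate $Z$ without
a logarithmic loss.

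\begin{lem}\label{lem-shift}
Assume (\ref{cond}) and $\tr B^3\ge-2m/q$. Suppose that, for constants $L\ge1$
and $\xi>0$,
$$
\Lambda:=\sum_{\lambda_j>L/q}\lambda_j^3\ge\xi m/q.
$$
Then eventually $\ln\pp(Q_n\ge q)\ge-17mq^2/(\nu_1L)$.
\end{lem}

\begin{proof}
Again put $\eta=q\sqrt\Delta$. The assumptions give
\begin{equation}\label{abs}
\tr|B|^3=2\tr B_+^3-\tr B^3\le2\Lambda+\frac{2L}q\tr B^2+\frac{2m}q\le M\Lambda.
\end{equation}
Let $\kappa=8mq/(\nu_1\Lambda)\le Mq^2$. With independent standard normal
$\gamma_j$, put
$$
Z=\sqrt\kappa\sum_{\lambda_j>L/q}\lambda_j\gamma_jf_j\in\rr^n,\qquad
R=\chi(Z)-Z.
$$
Then
$$
\ee Z^\top BZ=\ee Z^\top|B|Z=\kappa\Lambda,\qquad
\ee|Z|^2\le\frac{\kappa\Lambda q}L,\qquad
\ee Z_i^2\le\kappa(B^2)_{ii}\le M\eta^2.
$$
Let $H=\diag(\chi'(Z_i)-1)$ and $\omega_{lj}=\ee(f_l^\top Hf_j)^2$. The matrix
$(\omega_{lj})$ is symmetric, with row sums $\ee|Hf_l|^2\le M\eta^2$. Since
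$\chi$ is odd, $R$ is centered, and the Gaussian Poincar\'e inequality gives
$\ee(f_l\cdot R)^2\le\kappa\sum_j\lambda_j^2\omega_{lj}$. Using
$|\lambda_l|\lambda_j^2\le|\lambda_l|^3+|\lambda_j|^3$ and (\ref{abs}), we get
$$
\ee R^\top|B|R\le\kappa\sum_{l,j}|\lambda_l|\lambda_j^2\omega_{lj}
\le M\eta^2\kappa\tr|B|^3=o(\kappa\Lambda).
$$
By the Cauchy--Schwarz inequality,
$\ee\chi(Z)^\top B\chi(Z)\sim\kappa\Lambda$. So eventually
$$
\ee\Big[\chi(Z)^\top B\chi(Z)-\frac L{4q}|\chi(Z)|^2\Big]
\ge\frac{\kappa\Lambda}2=\frac{4mq}{\nu_1}.
$$
Choose a value of $\chi(Z)$ at which the bracket is at least $4mq/\nu_1$, and
multiply it by a suitable factor in $(0,1]$. This produces $z\in\rr^n$ with
$$
\|z\|_\infty\le\rho,\qquad z^\top Bz=\frac{4mq}{\nu_1},\qquad
|z|^2\le\frac{4q}Lz^\top Bz=\frac{16mq^2}{\nu_1L}.
$$

Under $\pp'$, color the vertices independently with the laws $p^{z_ie_1}$. Then
$\KL(\pp'\|\pp)\le|z|^2$ by (\ref{onesite}). With $S=X-z\otimes e_1$,
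$$
2mQ_n=4mq+2S^\top\BB(z\otimes e_1)+S^\top\BB S.
$$
Under $\pp'$ the middle term is centered, with variance at most
$M\Delta^2|z|^2=o(m^2q^2)$. The last term is $o(mq)$ in $L^1$ by (\ref{mart}).
Hence $\pp'(Q_n\ge q)\to1$, and (\ref{entropy}) completes the proof.
\end{proof}

We shall choose $\Psi$ so that its cost depends on the spectrum only through
$\tr B^2$. Let $\psi:\rr\to(-1,\infty)$ be the increasing analytic function
defined by
\begin{equation}\label{psi}
\psi(w)-\ln(1+\psi(w))=w^2/2.
\end{equation}
This is the classical substitution in Laplace's method for the gamma function.
Put $g(w)=\psi(w)/w$ and $g(0)=1$, so that $g$ is positive and analytic.

\begin{lem}\label{lem-g}
We have $g'>0$ and $g''>0$ on $\rr$, and $g(w)\le1+w/2$ for $w\ge0$.
\end{lem}

\begin{proof}
Differentiating (\ref{psi}) gives $g+wg'=w+1/g$. Two more differentiations give
$$
wg''+(2+g^{-2})g'=1,\qquad wg'''+(3+g^{-2})g''=2(g')^2g^{-3}.
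$$
Thus $g'(0)=1/3$ and $g''(0)=1/18$. Suppose that $g''$ has a zero, and let $w_0$
be one closest to the origin. Since $g''>0$ between $0$ and $w_0$, we have
$w_0g'''(w_0)\le0$. But the first equation gives $g'(w_0)\ne0$, and then the
second gives $w_0g'''(w_0)>0$. This contradiction shows that $g''>0$ everywhere.
The first equation now shows that $g'>0$ on $(-\infty,0]$, hence on $\rr$, and
that $g'\le1/2$ on $[0,\infty)$.
\end{proof}

\begin{lem}\label{lem-main}
Assume (\ref{cond}) and $\tr B^3\ge-2m/q$. Let $\beta_1,\ldots,\beta_{K-1}$ lie
in $[q/b,bq]$ for a constant $b\ge1$, and suppose that
\begin{equation}\label{enough}
\liminf\frac1{2mq}\sum_a\nu_a\tr\big(B\psi(\beta_aB)\big)>1.
\end{equation}
Then $\ln\pp(Q_n\ge q)\ge-(1+o(1))\frac m2\sum_a\beta_a^2$.
\end{lem}

\begin{proof}
Choose $\xi_0>0$ such that the sum in (\ref{enough}) is eventually at least
$(2+3\xi_0)mq$. Let $\xi=\xi_0/(2b^2)$, and take $L\ge1$ so large that
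$3/L\le\xi_0$ and $17/(\nu_1L)\le1/(2b^2)$. Along the indices where
$\Lambda\ge\xi m/q$, Lemma \ref{lem-shift} gives the result. We may therefore
assume that $\Lambda<\xi m/q$.

Define
$$
\Psi=\sum_a\sum_{|\lambda_j|\le L/q}\psi(\beta_a\lambda_j)\,
f_jf_j^\top\otimes e_ae_a^\top.
$$
The arguments of $\psi$ lie in $[-bL,bL]$, so the hypotheses of Lemma
\ref{lem-cov} hold with a suitable constant. By (\ref{psi}),
$$
\tr\big(\Psi-\ln(I+\Psi)\big)\le\frac12\tr B^2\sum_a\beta_a^2
=(1+o(1))\,m\sum_a\beta_a^2.
$$
It remains to bound the terms of (\ref{enough}) omitted from $\Psi$. If
$\lambda<-L/q$, then
$$
\lambda\psi(\beta_a\lambda)\le|\lambda|\le q\lambda^2/L.
$$
If $\lambda>L/q$, then by Lemma \ref{lem-g},
$$
\lambda\psi(\beta_a\lambda)\le\beta_a\lambda^2+\tfrac12\beta_a^2\lambda^3
\le2b^2q^2\lambda^3.
$$
Since $\sum_a\nu_a<1$, the omitted terms eventually total at most
$3mq/L+2b^2\xi mq\le2\xi_0mq$. Hence $\tr(\BB\Psi)\ge(2+\xi_0)mq$, and Lemma
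\ref{lem-cov} finishes the proof.
\end{proof}

For the upper bound we use the geometric Brascamp--Lieb inequality (see
\cite{BCCT}) in its Gaussian form. Let $\gamma$ be a standard Gaussian vector in
a Euclidean space. Let $L_i$ be linear maps from that space to $\rr^{K-1}$ with
$L_iL_i^\top=I$ and $\sum_i\alpha_iL_i^\top L_i=I$, where $\alpha_i>0$. Then, for
nonnegative measurable functions $F_i$,
\begin{equation}\label{BL}
\ee\prod_iF_i(L_i\gamma)\le
\prod_i\big(\ee F_i(L_i\gamma)^{1/\alpha_i}\big)^{\alpha_i}.
\end{equation}
Applying it to characteristic functions, as we do next, is a method of Ball
\cite{Ball}, used for small ball probabilities by Rudelson and Vershynin
\cite{RV}. Write $X^a=(\phi_a(c_i))_{i\le n}\in\rr^n$.

\begin{lem}\label{lem-small}
Let $\Pi$ be orthogonal projections on $\rr^n$ with $\max_i\Pi_{ii}\to0$. For
fixed $t\ge0$,
$$
\ln\ee\exp\Big\{-\frac t2\sum_a\nu_a|\Pi X^a|^2\Big\}
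\le-\frac{\tr\Pi}2\Big(\sum_a\ln(1+t\nu_a)-o(1)\Big).
$$
\end{lem}

\begin{proof}
Let $\varphi$ be the characteristic function of
$(\sqrt{t\nu_a}\,\phi_a(c_1))_a$. Let $\gamma^1,\ldots,\gamma^{K-1}$ be
independent standard Gaussian vectors in the range of $\Pi$. Integrating
$\exp\{\mathrm i\sum_a\sqrt{t\nu_a}\,\gamma^a\cdot X^a\}$ in both orders shows
that the expectation in the lemma equals $\ee\prod_i\varphi((\gamma_i^a)_a)$.
Omit the indices with $\Pi_{ii}=0$, and apply (\ref{BL}) with
$\alpha_i=\Pi_{ii}$ and $L_i\gamma=\alpha_i^{-1/2}(\gamma_i^a)_a$. The
expectation is at most
$$
\prod_i\big(\ee|\varphi(\sqrt{\alpha_i}\,Z)|^{1/\alpha_i}\big)^{\alpha_i},
$$
where $Z$ is standard Gaussian in $\rr^{K-1}$. As $\alpha\to0$, bounded
convergence gives
$$
\ee|\varphi(\sqrt\alpha\,Z)|^{1/\alpha}\to
\ee e^{-t\sum_a\nu_aZ_a^2/2}=\prod_a(1+t\nu_a)^{-1/2}.
$$
Since $\sum_i\alpha_i=\tr\Pi$, the lemma follows.
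\end{proof}

\section{Proofs of main results}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
For $0<y<y_*$, the supremum in (\ref{J}) is attained at the solution $t=t(y)$ of
$y=\sum_at\nu_a^2/(1+t\nu_a)$, and $J'(y)=t/2$. Define $w_a=w_a(y)>0$ by
$\psi(-w_a)=-t\nu_a/(1+t\nu_a)$. By (\ref{psi}),
$$
\frac{w_a^2}2=\ln(1+t\nu_a)-\frac{t\nu_a}{1+t\nu_a},
$$
and therefore
\begin{equation}\label{w}
\sum_a\nu_aw_ag(-w_a)=y,\qquad \frac14\sum_aw_a^2=J(y).
\end{equation}
As long as $y$ stays away from $y_*$, we have $w_a\asymp t\asymp y$.

Let $\zeta$ be a random variable that takes the value $\lambda_j/s$ with
probability $\lambda_j^2/\tr B^2$. By Lemma \ref{lem-B},
\begin{equation}\label{zeta}
\ee\zeta=\frac{\tr B^3}{s\tr B^2}\ge-1-o(1).
\end{equation}
For $\beta_a=w_a(y)/s$ we have
\begin{equation}\label{both}
\begin{gathered}
\frac m2\sum_a\beta_a^2=rJ(y),\\
\frac1{2m}\sum_a\nu_a\tr\big(B\psi(\beta_aB)\big)
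=\frac{1+o(1)}s\sum_a\nu_aw_a\,\ee g(w_a\zeta).
\end{gathered}
\end{equation}
Take $y=(1+\xi)sq$, with $\xi>0$ fixed and so small that $\limsup y<y_*$. Then
$\beta_a\asymp q$. Since $g$ is convex and increasing and the $w_a$ are bounded,
Jensen's inequality and (\ref{zeta}) give
$\ee g(w_a\zeta)\ge(1-o(1))g(-w_a)$. By (\ref{w}), the second line of
(\ref{both}) is at least $(1+\xi-o(1))q$. Also, eventually $sq<1$, so
$\tr B^3\ge-2ms\ge-2m/q$. Lemma \ref{lem-main} yields
$$
\ln\pp(Q_n\ge q)\ge-(1+o(1))\,rJ((1+\xi)sq).
$$
In the range considered, $J'(y)\le My$ and $J(y)\ge y^2/(4v)$. Hence
$J((1+\xi)sq)\le(1+M\xi)J(sq)$, with $M$ independent of small $\xi$. Letting
$\xi\to0$ proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
By (\ref{moments}) and Lemma \ref{lem-B}, $\mu_n<0$ and $\sigma_n^2\sim v/m$. It
suffices to apply Theorem \ref{thm1} with $q=x\sigma_n$. Condition (\ref{cond})
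holds, $sq\asymp x\varepsilon^3\to0$, and
$$
rJ(sq)\sim\frac{rs^2q^2}{4v}\sim\frac{x^2}2.
$$
The proof of Theorem \ref{thm1} used the definitions of $s$ and $r$ only through
$\tr B^3\ge-2ms$ and $r=2m/s^2$. If $6N_3\ge\Delta^3$, then $\tr B^3\ge0$ by
(\ref{cube}). In that case we may use $s=1$ and $r=2m$, and $sq\to0$ holds
automatically.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
\emph{Step 1: the networks.} For every prime $\ell$ there is a generalized
quadrangle of order $(\ell,\ell^2)$. Its collinearity graph $\Gamma_\ell$ has
$n_\ell=(\ell+1)(\ell^3+1)$ vertices and is regular of degree $\ell(\ell^2+1)$.
Its eigenvalues on $\one^\perp$ are $\ell-1$ and $-\ell^2-1$ (see \cite{PT}).

Let $\ell$ be the least prime with $\ell\ge2m_0/\Delta_0^2$, so that
$\ell\sim2m_0/\Delta_0^2\to\infty$. Put
$$
n'=\lfloor2m_0/\Delta_0\rfloor,\qquad b=\lceil n'/n_\ell\rceil,\qquad
h=\lfloor n'/b\rfloor\le n_\ell.
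$$
We have $n'/\ell^3\sim\Delta_0^5/(2m_0)^2\to\infty$ and
$n'/b\ge\min\{n',n_\ell/2\}$. Thus $h\gg\ell^3$ and $bh\sim n'$.

In a uniformly random set of $h$ vertices of $\Gamma_\ell$, the number of
neighbors of a given vertex is hypergeometric with mean
$(1+o(1))h/\ell\gg\ell^2$. By Chernoff's bound and a union bound, some induced
subgraph $G_1$ on $h$ vertices has all degrees $(1+o(1))h/\ell$. Form $G$ by
replacing each vertex of $G_1$ by an independent set of size $b$, and each edge
by a complete bipartite graph. All degrees of $G$ are $(1+o(1))\Delta_0$, and
$m\sim m_0$. Moreover $r\sim\ell^3\ll h$.

\emph{Step 2: the spectrum.} Let $B_1$ be the modularity matrix of $G_1$. It
annihilates $\one$ and is dominated by the adjacency matrix of $G_1$. Extending
vectors orthogonal to $\one$ by zero to $\Gamma_\ell$, we see that
$B_1\preceq(\ell-1)I$. Let $P$ be the projection that averages over each of the
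$h$ independent sets. Since $B=B_1\otimes\one\one^\top$,
\begin{equation}\label{plus}
B_+\preceq\lambda P,\qquad \lambda:=b(\ell-1),\qquad
\lambda h\sim\frac{(2m)^2}{\Delta^3}=rs.
\end{equation}
In particular $\lambda=o(s)$. Hence $\tr B_+\le(1+o(1))rs$, and
$\tr B_+^j=o(rs^j)$ for $j=2,3$. Note that $\Delta=o(rs)$, $2m=rs^2$ and
$\Delta^3=rs^3$. Lemma \ref{lem-B} therefore gives
$$
\tr B_-\le(1+o(1))rs,\qquad \tr B_-^2\sim rs^2,\qquad
\tr B_-^3\le(1+o(1))rs^3.
$$
It follows that $\tr\big(B_-(B_--sI)^2\big)=o(rs^3)$. For fixed $\xi>0$, every
$z\ge0$ with $|z-s|>\xi s$ satisfies $z^2\le Mz(z-s)^2/s$. So the eigenvalues of
$B_-$ outside $[(1-\xi)s,(1+\xi)s]$ contribute $o(rs^2)$ to $\tr B_-^2$. Letting
$\xi\to0$ slowly, we obtain a spectral projection $\Pi$ of $B$ with
$$
\tr\Pi\sim r,\qquad B_-\succeq(1-o(1))s\Pi,\qquad
\Pi_{ii}\le\frac{M(B^2)_{ii}}{s^2}\le\frac{Mm^2}{\Delta^5}\to0.
$$

\emph{Step 3: the tail.} Put $W_1=\sum_a\nu_a|PX^a|^2$ and
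$W_2=\sum_a\nu_a|\Pi X^a|^2$. By (\ref{quad}),
$$
2mQ_n\le\lambda W_1-(1-o(1))sW_2.
$$
The variable $W_1$ is a sum of $h$ independent variables with mean $y_*$. By
Hoeffding's inequality they are subexponential, uniformly in $b$. For fixed
$\xi>0$, Bernstein's inequality gives
$$
\pp\big(W_1>(y_*+\xi)h\big)\le e^{-h/M}.
$$
This is negligible at speed $r$, because $h\gg r$. Outside this event,
$Q_n\ge y/s$ eventually forces $W_2\le(y_*-y+2\xi)r$, by (\ref{plus}). Markov's
inequality and Lemma \ref{lem-small} now give, for every $t\ge0$,
$$
\limsup\frac1r\ln\pp(Q_n\ge y/s)
\le\frac t2(y_*-y+2\xi)-\frac12\sum_a\ln(1+t\nu_a).
$$
Letting $\xi\to0$ and optimizing over $t$ gives the upper bound $-J(y)$. For
$y\ge y_*$ this equals $-\infty$. For $y<y_*$, Theorem \ref{thm1} supplies the
matching lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
With $\zeta$ as in the proof of Theorem \ref{thm1}, put
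$$
\Theta=\ee(\zeta+1)+\ee\min\{1,(\zeta+1)^2\}.
$$
By Lemma \ref{lem-g}, uniformly for $w$ in a compact subset of $(0,\infty)$ and
for all $z\in\rr$,
$$
g(wz)\ge g(-w)+wg'(-w)(z+1)+M^{-1}\min\{1,(z+1)^2\}.
$$
Since $g'>0$, this and (\ref{zeta}) give
$\ee g(w\zeta)\ge g(-w)+\Theta/M-o(1)$.

Suppose that $\Theta$ is bounded below by a positive constant along a
subsequence. By (\ref{w}), there is then $c>0$ such that, along this subsequence
and for every $y'\in[y/2,y]$,
$$
\liminf\sum_a\nu_aw_a(y')\,\ee g(w_a(y')\zeta)\ge y'+c.
$$
Choose such a $y'$ with $y'<y<y'+c$. By (\ref{both}), Lemma \ref{lem-main}
applies with $q=y/s$ and $\beta_a=w_a(y')/s$. It gives
$\ln\pp(Q_n\ge y/s)\ge-(1+o(1))rJ(y')$. As $J(y')<J(y)$, this contradicts
(\ref{exact}).

Thus $\limsup\Theta\le0$. In view of (\ref{zeta}), $\ee\zeta\to-1$ and
$\zeta\to-1$ in probability. The first limit says that $\tr B^3\sim-\Delta^3$.
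By (\ref{cube}), $N_3=o(\Delta^3)$ and $\bar k\sim\Delta$. Let $\Pi$ be the
spectral projection of $B$ for the interval $[-(1+\xi)s,-(1-\xi)s]$, with
$\xi\to0$ slowly. By the second limit, these eigenvalues carry all but $o(m)$ of
$\tr B^2$. Hence $\tr\Pi\sim2m/s^2=r$ and $\|B+s\Pi\|_F^2=o(m)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
Take $K$ equally likely colors, so that $y_*=1-1/K$. For each fixed
$y\in(0,y_*)$, Theorem \ref{thm1} shows that $\pp(Q_n\ge y/s)$ is eventually
positive. This proves the first bound. The second follows because $K$ is
arbitrary.

If $\Delta_0\le(2m_0)^{3/7}$, then in the proof of Theorem \ref{thm2} we have
$n'\le\ell^4\le n_\ell$, so $b=1$ and $n=h$. Thus $B\preceq(\ell-1)I$ and
$B\one=0$. For every partition $V_1,\ldots,V_K$, with any number $K$ of parts,
$$
2mQ_n=\sum_c\one_{V_c}^\top B\one_{V_c}
\le(\ell-1)\sum_c|V_c|\Big(1-\frac{|V_c|}n\Big)
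\le(\ell-1)n\Big(1-\frac1K\Big).
$$
By (\ref{plus}), $(\ell-1)n\sim2m/s$, which gives the matching upper bounds.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor3}]
For every set $U$ of vertices in a $d$-regular graph,
\begin{equation}\label{disc}
\begin{gathered}
\disc(U)=\tfrac12\one_U^\top B\one_U+O(d),\\
e(U,U^c)=\frac{d|U|(n-|U|)}{n-1}-2\disc(U),
\end{gathered}
\end{equation}
where $e(U,U^c)$ is the number of edges leaving $U$. Here $d=o(n^2/d)$,
$s=d^2/n$ and $r=(n/d)^3=o(n)$.

Take two equally likely colors and fix $y\in(0,1/2)$. Theorem \ref{thm1} gives
$\pp(Q_n\ge yn/d^2)\ge e^{-o(n)}$. By Hoeffding's inequality, this event contains
a coloring whose larger class $U$ has $|U|\sim n/2$. For two colors,
$\one_U^\top B\one_U=mQ_n$, so
$$
\disc(U)\ge(y/4-o(1))\,n^2/d.
$$
A uniformly random subset $U'\subseteq U$ of size $\lfloor n/2\rfloor$ satisfies
$$
\ee\disc(U')=\frac{|U'|(|U'|-1)}{|U|(|U|-1)}\disc(U)=(1-o(1))\disc(U).
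$$
Letting $y\to1/2$ and using (\ref{disc}) gives both bounds.

Finally, $\Gamma_\ell$ has $d\sim n^{3/4}$ and $\ell\sim n/d$, and it satisfies
$\one_U^\top B\one_U\le(\ell-1)n/4$ for every $U$. By (\ref{disc}), it attains
both constants.
\end{proof}

\end{document}
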